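# Parity Projections with an Exponentially Small Variational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference under random parity constraints is known to approximate the marginal likelihood of a model with $n$ binary latent variables within a factor $O(n)$. We show that the resulting gap in the learning objective can be made exponentially small, uniformly over all models. We append to the model $m$ biased bits and one scalar that interact with nothing, and optimize over a single nested sequence of random projections. Up to an error $e^{-\Omega(m)}$, the optimal mean-field value is then distributed as the marginal log-likelihood plus a fixed Gumbel variable. This gives a lower bound on the log-likelihood with gap $e^{-\Omega(m)}$, and the averaged variational solution is equally close to the posterior in KL divergence. The guarantees do not depend on the dimension and extend to continuous latent variables without regularity assumptions. The exponential rate is optimal up to the constant in the exponent.

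## 1 Introduction

Latent variable models are usually trained by maximizing a lower bound on the marginal log-likelihood. The gap of the bound changes with the parameters, so a better objective value need not mean a better model.

Grover and Ermon [1], building on Hsu, Achim and Ermon [2], control this gap by restricting the latent variables with random parity constraints. For a suitable number of constraints, the median of the rescaled variational optima lies between $p_\theta(\mathbf x)/(32(n+1))$ and $4p_\theta(\mathbf x)$ with high probability.

Three difficulties remain for learning. The error on the logarithmic scale is several nats and grows with $n$. The right number of constraints is unknown and depends on $\mathbf x$ and $\theta$. Finally, the latent variables must be discrete, and the continuous case is left as future work in [1].

We address all three while keeping parity constraints and mean-field optimization. We treat the number of constraints as a variational parameter, and we pad the model with *idle units*. These leave the likelihood unchanged, but they make the important points of a random affine subspace behave almost independently. As in [1, 2], tightness assumes that the variational problems are solved optimally, which is hard in the worst case.

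Our contributions are the following.

1. For every family containing the point masses, we replace the factor $32(n+1)$ by $5$. There is no unknown parameter, and the latent variables may be discrete or continuous (Theorem 3.1).
2. Our main result determines the law of the projected mean-field optimum up to an error $e^{-\Omega(m)}$. One nested projection with $O(\log(1/\varepsilon))$ idle bits gives an objective whose expectation is within $\varepsilon$ of $\log p_\theta(\mathbf x)$, for all $\theta$ and $\mathbf x$ (Theorem 3.2).
3. We obtain corresponding guarantees for the posterior and the gradient (Theorem 3.3), and show that $\Omega(\log(1/\varepsilon))$ idle bits are necessary (Theorem 3.4).

## 2 Background setup

Let $p_\theta(\mathbf x,\mathbf z)$ be a joint density, with $\mathbf z$ in a standard Borel space such as $\{0,1\}^n$, $\mathbb R^d$ or their product. We assume only that $0<p_\theta(\mathbf x)<\infty$. Logarithms are natural.

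### 2.1 Learning based on importance weights

Fix a proposal density $r$ that is positive wherever $p_\theta(\mathbf x,\cdot)$ is, for example the prior or the output of an inference network. A sample from $r$ can be written as $f(\omega)$, where $\omega$ is a finite or infinite string of fair bits. For a standard Gaussian, split $\omega$ into $d$ binary expansions and apply the inverse distribution function. The importance weight

$$w(\omega)=\frac{p_\theta(\mathbf x,f(\omega))}{r(f(\omega))}$$

has mean $p_\theta(\mathbf x)$. Averaging independent weights inside a logarithm gives the bound of [3]. For any fixed number of samples, its gap can be arbitrarily large.

### 2.2 Learning based on a fixed number of constraints

For $\mathbf z\in\{0,1\}^n$, let $\log\gamma^k$ be the best evidence lower bound over a family of distributions on the solutions of $k$ random parity constraints. Suppose that the family contains the point masses. Theorem 3.2 of [1] states that for some $k^\star$, $T=O(\log(n/\Delta))$ independent repetitions give, with probability at least $1-2\Delta$,

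$$4p_\theta(\mathbf x)\ \ge\ 2^{k^\star}\operatorname{Median}(\gamma^{k^\star}_1,\dots,\gamma^{k^\star}_T)\ \ge\ \frac{p_\theta(\mathbf x)}{32(n+1)}.\tag{1}$$

This estimator cannot avoid a factor of order $n$. Let the family consist of the point masses, and give the $i$-th configuration weight proportional to $1/i$. A union bound gives $\mathbb P[2^k\gamma^k\ge a\,p_\theta(\mathbf x)]\le 1/(an\log2)$ for every $k$ and every $a>0$.

## 3 Learning using nested projections and idle units

### 3.1 Idle units and nested buckets

**Definition 3.1.** The *idle units* are a vector $u\in\{0,1\}^m$ with law $\pi=\mathrm{Bernoulli}(1/8)^{\otimes m}$ and a scalar $s\in[1,2]$ with density $1/(s\log2)$. They are independent of each other and of $(\mathbf x,\mathbf z)$.

We identify $s$ with the binary digits of $s-1$, so that a padded configuration $\zeta=(\omega,u,s)$ is a bit string. Its importance weight relative to fair bits is

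$$W(\zeta)=\frac{w(\omega)\,g(u)}{s\log2},\qquad g(u)=2^m\pi(u),$$

and $W$ still has mean $p_\theta(\mathbf x)$.

We describe a projection by its free variables, since this remains meaningful when there are infinitely many bits. Draw independent uniform strings $b,c_1,c_2,\dots$ of the same shape as $\zeta$. The *bucket at level $j$* consists of the points

$$\zeta_y=(\omega_y,u_y,s_y)=b\oplus y_1c_1\oplus\dots\oplus y_jc_j,\qquad y\in\{0,1\}^j.\tag{2}$$

On $N$ bits, when $c_1,\dots,c_j$ are linearly independent, this is the solution set of $N-j$ random parity constraints. We pad $y$ with zeros, so the buckets are nested. Affine spans and affine independence are taken over $\mathbb F_2$.

**Lemma 3.1.** *If $y^1,\dots,y^t$ are affinely independent, then $\zeta_{y^1},\dots,\zeta_{y^t}$ are independent and uniform. In particular, the points $\zeta_y$ are pairwise independent.*

*Proof.* The vectors $(1,y^i)$ are linearly independent. In each bit position, (2) is therefore a surjective linear image of fair bits. Different positions are independent. $\square$

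### 3.2 Guarantees on the marginal log-likelihood

Let $\mathcal Q_j$ be a family of distributions on the free variables $y\in\{0,1\}^j$. The *mean-field* family consists of all product distributions.

**Assumption 3.1.** *Every $\mathcal Q_j$ contains all point masses.*

**Definition 3.2.** The projected objective, its optimum at level $j$, and the estimator are

$$\log\Phi_j(q)=\sum_{y\in\{0,1\}^j}q(y)\log\frac{2^{-j}W(\zeta_y)}{q(y)},\qquad \gamma_j=\sup_{q\in\mathcal Q_j}\Phi_j(q),\qquad L=\sup_{j\ge0}\gamma_j .$$

We assume that each $\gamma_j$ is measurable, as it is for the usual families. For binary latent variables, a uniform proposal and no idle units, $2^{-j}W=2^{n-j}p_\theta(\mathbf x,\mathbf z)$. Thus $\gamma_j$ corresponds to the rescaled optimum $2^k\gamma^k$ in (1), with $k=n-j$. Section 4 shows that about $n+m$ levels suffice for binary models.

We write $L_1,\dots,L_T$ for independent copies of $L$, and set

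$$\kappa=\frac1{2\log2}\approx0.721,\qquad \beta=\gamma_{\mathrm{Euler}}+\log\kappa\approx0.251,\qquad \varepsilon_m=\Big(4+\frac m{25}\Big)e^{-m/300}.$$

#### 3.2.1 Bounds for arbitrary families

**Theorem 3.1.** *Under Assumption 3.1, for all $m\ge0$ and $a>0$,*

$$\mathbb P[L>a\,p_\theta(\mathbf x)]\le\frac1a,\qquad \mathbb P\Big[L\le\frac{\kappa}{a}\,p_\theta(\mathbf x)\Big]\le\frac1{a+1/2}.\tag{3}$$

*If $T\ge8\log(1/\Delta)$, then with probability at least $1-2\Delta$,*

$$4p_\theta(\mathbf x)\ge\operatorname{Median}(L_1,\dots,L_T)\ge p_\theta(\mathbf x)/5 .$$

*Proof sketch:* The bucket averages of $W$ form a reverse martingale, which bounds all levels at once. The lower bound is a second moment argument that counts heavy points across all levels together. The full proof is in Appendix A.1.

#### 3.2.2 Bounds for mean-field families

We now state the main result. None of its constants depends on the model, the proposal or the dimension.

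**Theorem 3.2.** *Suppose that Assumption 3.1 holds and that every $\mathcal Q_j$ consists of product distributions. Then*

$$\sup_{t\in\mathbb R}\Big|\,\mathbb P\big[\log(L/\kappa)-\log p_\theta(\mathbf x)\le t\big]-\exp(-e^{-t})\Big|\le6e^{-m/300}.\tag{4}$$

*The objective $\mathcal L_\theta(\mathbf x)=\mathbb E[\log L]-\beta-\varepsilon_m$ satisfies*

$$\log p_\theta(\mathbf x)\ \ge\ \mathcal L_\theta(\mathbf x)\ \ge\ \log p_\theta(\mathbf x)-2\varepsilon_m .\tag{5}$$

*Moreover, let $0<\varepsilon\le1$, $m\ge300\log(72/\varepsilon)$ and $T\ge72\varepsilon^{-2}\log(1/\Delta)$. With probability at least $1-2\Delta$,*

$$e^{\varepsilon}p_\theta(\mathbf x)\ \ge\ \frac{\log2}{\kappa}\operatorname{Median}(L_1,\dots,L_T)\ \ge\ e^{-\varepsilon}p_\theta(\mathbf x).\tag{6}$$

*Proof sketch:* A bucket that contains three points also contains their XOR, so its points are far from independent. However, a heavy point typically has a sparse idle vector $u$, and the XOR of three or more such vectors is typically too dense. A sieve over affinely independent sets turns this into a Gumbel law for the best point mass (Appendix A.2).

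Mean-field could still exceed the best point mass by a model-dependent amount. We show that it does not, because a product distribution that spreads out must charge points of negligible weight (Appendix A.3). Appendix A.4 completes the proof.

By (5), any increase of $\mathcal L_\theta$ by more than $2\varepsilon_m$ increases the true log-likelihood. A maximizer of its average over a data set is within $2\varepsilon_m$ nats per data point of the maximum likelihood. Families beyond mean-field can be handled by multiplying the entropy term in $\log\Phi_j$ by $\tau\in[0,1]$. Then (5) holds under Assumption 3.1 alone, with $\varepsilon_m+3\tau$ in place of $\varepsilon_m$ (Appendix A.4).

#### 3.2.3 Bounds for the posterior

A *solver* is a measurable, possibly randomized, rule that maps the projection to a level $\hat\jmath$ and a product distribution $\hat q$ at that level. Let $\bar q$ be the law of $f(\omega_y)$ for $y\sim\hat q$, averaged over all randomness.

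**Theorem 3.3.** *Every solver satisfies*

$$\mathbb E[\log\Phi_{\hat\jmath}(\hat q)]-\beta-\varepsilon_m\ \le\ \log p_\theta(\mathbf x)-D_{KL}\big(\bar q\,\|\,p_\theta(\cdot|\mathbf x)\big).$$

*If $\mathbb E[\log L-\log\Phi_{\hat\jmath}(\hat q)]\le\eta$, with $L$ as in Theorem 3.2, then $D_{KL}(\bar q\,\|\,p_\theta(\cdot|\mathbf x))\le\eta+2\varepsilon_m$.*

*Proof sketch:* Apply (5) to every bounded tilt of the model and use the dual formula for KL divergence. See Appendix A.5.

#### 3.2.4 Bounds on the number of idle bits

Keeping only $m$ digits of $s$ changes $\log L$ by at most $2^{-m}$. Hence $2m=O(\log(1/\varepsilon))$ idle bits give bias at most $\varepsilon$. No other fixed weighting of idle bits improves this order.

**Theorem 3.4.** *Let $n\ge1$, let $r$ be uniform on $\{0,1\}^n$, and let every $\mathcal Q_j$ consist of the point masses. Replace the idle units by $h\ge0$ bits with any fixed weight $g:\{0,1\}^h\to[0,\infty)$, so that $W=wg$. For every constant $\beta'$, some model satisfies*

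$$\big|\mathbb E[\log L]-\beta'-\log p_\theta(\mathbf x)\big|\ge16^{-h}/150 .$$

*Proof sketch:* Along a one-parameter family of models, $\mathbb E[\log L]$ has at most $4^h$ linear pieces, while the log-likelihood is strictly convex. See Appendix A.6.

## 4 Algorithmic framework

### 4.1 Model specification

In a sigmoid belief network, $u$ amounts to $m$ unconnected hidden units with bias $-\log7$. Padding adds only unary terms and the term $-\log s$ to the log-joint. The next statement reduces the optimization to finitely many levels. It also covers the choice of free variables by Gaussian elimination, as in [1, 2].

**Proposition 4.1.** *Let $\omega=\mathbf z\in\{0,1\}^n$ with $r$ uniform. Let $J$ be the first level at which the $(\mathbf z,u)$-parts of $c_1,\dots,c_J$ span $\mathbb F_2^{n+m}$.*

*(a) We have $\mathbb E[J]<n+m+2$, and Theorems 3.1–3.3 hold with $\max_{j\le J}\gamma_j$ in place of $L$.*

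*(b) Suppose that at each level $j\le J$, mean-field is instead taken over $j$ free bits selected by Gaussian elimination on the bits of $\mathbf z$ and $s$. Then (4) holds with the additional error $(n+2m)^2e^{-m/50}$.*

Appendix A.7 gives the proof, together with a truncation bound for general latent spaces.

### 4.2 Algorithm

**Algorithm 1.** One learning step on a data point $\mathbf x$.

1. Sample $b,c_1,c_2,\dots$ as needed.
2. Maximize $\log\Phi_j(q)$ over levels $j$ and product distributions $q$, obtaining $(\hat\jmath,\hat q)$.
3. Sample $y\sim\hat q$ and set $\hat{\mathbf z}=f(\omega_y)$.
4. Move $\theta$ along $\nabla_\theta\log p_\theta(\mathbf x,\hat{\mathbf z})$, holding $\hat{\mathbf z}$ fixed.

Suppose that this gradient always has norm at most $R$, and that differentiation commutes with integration over $\mathbf z$. Its posterior mean is then $\nabla_\theta\log p_\theta(\mathbf x)$. By Theorem 3.3 and Pinsker's inequality, the bias of step 4 is at most $R\sqrt{2(\eta+2\varepsilon_m)}$.

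## 5 Discussion and related work

The closest results are the factor-$O(n)$ bounds of [1, 2]. They rest on WISH [4], which achieves a factor $16$ with parity-constrained maximization. Later work improves the constant [5] and reduces the number of queries [6]. Accuracy $1+\varepsilon$ is not itself new for discrete models. It can be obtained with a general NP oracle [7], or by running WISH on $O(1/\varepsilon)$ copies of the model [4].

Our contribution is the law of a single nested variational problem, and with it a log-domain bias of $\varepsilon$ from only $O(\log(1/\varepsilon))$ extra bits. We know of no earlier guarantee of this kind for parity projections, with either discrete or continuous latent variables.

A maximum over independent Gumbel perturbations gives an exact sample and an unbiased estimate of the log-partition function [8, 9]. It needs one noise variable per configuration, and low-dimensional perturbations generally give only bounds [9]. In continuous spaces, a Poisson process plays the same role [10, 11]. Theorem 3.2 shows that a random affine map can stand in for this process.

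Several ingredients come from other areas.

- Ranking weights by random priorities is the idea of priority sampling, which Thorup analyzed under pairwise independence [12].
- Indyk showed that $O(\log(1/\varepsilon))$-wise independence gives approximately min-wise hashing [13]. That result does not apply here, since parity hashing is not even 4-wise independent.
- The points (2) form a random digital sequence in the sense of quasi-Monte Carlo [14].
- Our sieve adapts the one Schmidt introduced for random Euclidean lattices [15], which was developed further by Kim [16] and Klartag [17]. There, high dimension makes linear dependencies rare. Here, the idle units do so.
- Theorem 3.3 parallels the interpretation of importance-weighted bounds by Domke and Sheldon [18].

Our results are theoretical. The constants in Theorem 3.2 are not optimized, and (4) is informative only when $m$ exceeds about $540$. The proof also shows that on the padded model, mean-field gains almost nothing over the best point mass. It provides a continuous search space for an optimization problem that remains hard. Sharper constants and the behavior of practical solvers are natural next questions.

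## References

[1] A. Grover and S. Ermon. Variational Bayes on Monte Carlo steroids. NIPS, 2016.

[2] L.-K. Hsu, T. Achim and S. Ermon. Tight variational bounds via random projections and I-projections. AISTATS, 2016.

[3] Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. ICLR, 2016.

[4] S. Ermon, C. Gomes, A. Sabharwal and B. Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. ICML, 2013.

[5] R. K. Maity, A. Mazumdar and S. Pal. High dimensional discrete integration over the hypergrid. UAI, 2020.

[6] F. Ding, H. Wang, A. Sabharwal and Y. Xue. Towards efficient discrete integration via adaptive quantile queries. arXiv:1910.05811.

[7] L. Stockmeyer. On approximation algorithms for #P. SIAM J. Comput., 1985.

[8] G. Papandreou and A. Yuille. Perturb-and-MAP random fields. ICCV, 2011.

[9] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. ICML, 2012.

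[10] C. Maddison, D. Tarlow and T. Minka. A* sampling. NIPS, 2014.

[11] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[12] M. Thorup. Bottom-k and priority sampling, set similarity and subset sums with minimal independence. STOC, 2013.

[13] P. Indyk. A small approximately min-wise independent family of hash functions. J. Algorithms, 2001.

[14] H. Niederreiter. *Random Number Generation and Quasi-Monte Carlo Methods.* SIAM, 1992.

[15] W. M. Schmidt. The measure of the set of admissible lattices. Proc. Amer. Math. Soc. 9, 1958.

[16] S. Kim. Random lattice vectors in a set of size O(n). arXiv:1611.02880.

[17] B. Klartag. Poisson approximation of random lattices. arXiv:2605.10479.

## A Appendix

Appendices A.1–A.4 use only that $w\ge0$ has a finite positive mean. By homogeneity, we normalize this mean to $1$ there. Write

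$$v_j(y)=2^{-j}W(\zeta_y),\qquad Y_j=\sum_{y\in\{0,1\}^j}v_j(y),\qquad Y=\sup_jY_j,\qquad M=\sup_j\max_{y\in\{0,1\}^j}v_j(y).$$

By Jensen's inequality,

$$\Phi_j(q)\le\sum_{y\in\operatorname{supp}q}v_j(y).\tag{7}$$

Together with Assumption 3.1, this gives $M\le L\le Y$.

### A.1 Proof of Theorem 3.1: Bounds for arbitrary families

**Lemma A.1.** *For every measurable $V\ge0$ with finite mean and every $a>0$,*

$$\mathbb P\Big[\sup_j2^{-j}\sum_{y\in\{0,1\}^j}V(\zeta_y)>a\Big]\le\frac{\mathbb E[V]}a .$$

*Proof.* Let $V_j$ be the average at level $j$. The substitution $b\mapsto b\oplus c_j$ preserves the law of the projection and fixes $V_i$ for all $i\ge j$. It exchanges $V_{j-1}$ with $2V_j-V_{j-1}$. Hence $\mathbb E[V_{j-1}\mid V_j,V_{j+1},\dots]=V_j$. Apply Doob's maximal inequality to the martingale $V_N,V_{N-1},\dots,V_0$ and let $N\to\infty$. $\square$

Taking $V=W$ proves the first inequality in (3).

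For the second, let $\ell(y)$ be the position of the last $1$ in $y$, with $\ell(0)=0$. Put $t_y=2^{\ell(y)-1}s_y$. The index $y$ first appears at level $\ell(y)$, so

$$M=\kappa\sup_y\frac{w(\omega_y)g(u_y)}{t_y}.$$

Fix $\lambda>0$, and call $y$ a *hit* if $t_y<\lambda w(\omega_y)g(u_y)$. Then $M\le\kappa/\lambda$ exactly when there is no hit.

For $\ell\ge1$ there are $2^{\ell-1}$ indices with $\ell(y)=\ell$, and each has $t_y$ uniform on $[2^{\ell-1},2^\ell]$. Also, $t_0$ is uniform on $[1/2,1]$. Therefore $\psi(a)=\sum_y\mathbb P[t_y<a]$ equals $a$ for $a\ge1$ and $(2a-1)_+$ for $0\le a\le1$. In particular,

$$a-\tfrac12\le\psi(a)\le a.\tag{8}$$

Since $t_y$ is independent of $(\omega_y,u_y)$, the number $N$ of hits has mean $\mathbb E[\psi(\lambda wg)]\in[\lambda-\frac12,\lambda]$. Pairwise independence gives $\mathbb E[N^2]\le\mathbb E[N]+\mathbb E[N]^2$. By Cauchy–Schwarz,

$$\mathbb P[N=0]\le\frac1{1+\mathbb E[N]}\le\frac1{\lambda+1/2}.$$

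This proves (3).

Since $\kappa/3.5>1/5$, the events $L>4$ and $L<1/5$ each have probability at most $1/4$. By Hoeffding's inequality, each occurs in at least half of the $T$ copies with probability at most $e^{-T/8}\le\Delta$. $\square$

### A.2 Proof of Theorem 3.2: The law of the best point mass

Let $\delta=e^{-m/50}$ and $\mathcal U=\{u:|u|\le m/5\}$, where $|u|$ is the Hamming weight.

**Lemma A.2.** *Each of the following events has probability at most $\delta$.*

1. *A sample from $\pi$ lies outside $\mathcal U$.*
2. *The XOR of $k\ge3$ independent samples from $\pi$ lies in $\mathcal U$.*
3. *A uniform vector in $\{0,1\}^m$ has weight at most $2m/5$.*

*In particular, $2^{-m}|\mathcal U|\le\delta$.*

*Proof.* In item 2 the bits are independent with mean $(1-(3/4)^k)/2\ge37/128$. The Chernoff exponents per bit are therefore at least the binary divergences

$$D(\tfrac15\|\tfrac18)>0.022,\qquad D(\tfrac15\|\tfrac{37}{128})>0.0207,\qquad D(\tfrac25\|\tfrac12)>0.02.\qquad\square$$

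**Lemma A.3.** *For every $\lambda>0$, $\ |\mathbb P[M\le\kappa/\lambda]-e^{-\lambda}|\le4\delta^{1/3}$.*

*Proof.* Let $\mathcal H$ be the set of hits with $u_y\in\mathcal U$. It is almost surely finite. Define

$$\nu_y(u)=\mathbb P[y\in\mathcal H,\ u_y=u],\qquad \mu_y=\mathbb P[y\in\mathcal H],\qquad \mu=\sum_y\mu_y .$$

By (8),

$$\sum_y\nu_y(u)=\mathbf 1_{\mathcal U}(u)\,2^{-m}\,\mathbb E[\psi(\lambda w\,g(u))]\le\lambda\pi(u).\tag{9}$$

Using (8) and Lemma A.2, we also get $\mu_y\le\delta$ and $0\le\lambda-\mu\le(\lambda+\frac12)\delta$. The expected number of hits outside $\mathcal H$ is at most $\lambda\pi(\mathcal U^c)\le\lambda\delta$.

*The sieve.* Let $\Sigma=\sum_S(-1)^{|S|}$, where $S$ ranges over the affinely independent subsets of $\mathcal H$, including the empty set. If $\mathcal H=\emptyset$, then $\Sigma=1$. Otherwise fix $e\in\mathcal H$. Adding or removing $e$ cancels the terms in pairs, except for the sets with $e\in\operatorname{aff}(S)\setminus S$. Thus $|\Sigma-\mathbf 1\{\mathcal H=\emptyset\}|$ is at most the number of independent $S\subseteq\mathcal H$ whose affine span contains a further element of $\mathcal H$.

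Such an element is the XOR of an odd number, at least three, of elements of $S$. By (2), its idle vector is the XOR of theirs. Fix $t$ and an odd set $O\subseteq\{1,\dots,t\}$ with $|O|\ge3$. Summing over ordered affinely independent tuples, Lemma 3.1, (9) and Lemma A.2 give

$$\sum_{y^1,\dots,y^t}\mathbb P\Big[y^1,\dots,y^t\in\mathcal H,\ \bigoplus_{i\in O}u_{y^i}\in\mathcal U\Big]\le\sum_{u^1,\dots,u^t}\mathbf 1\Big\{\bigoplus_{i\in O}u^i\in\mathcal U\Big\}\prod_{i=1}^t\lambda\pi(u^i)\le\lambda^t\delta .$$

There are at most $2^t$ choices of $O$, and each $S$ has $t!$ orderings. Hence

$$\big|\mathbb E[\Sigma]-\mathbb P[\mathcal H=\emptyset]\big|\le\delta e^{2\lambda}.\tag{10}$$

*The main term.* Let $I_t$ be the sum of $\mu_{y^1}\cdots\mu_{y^t}$ over ordered affinely independent tuples. By Lemma 3.1, $\mathbb E[\Sigma]=\sum_t(-1)^tI_t/t!$. The interchange of sum and expectation is valid because $I_t\le\mu^t$.

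In a dependent tuple, some $y^i$ with $i\ge2$ lies in the affine span of its predecessors. That span has at most $2^{i-2}$ elements, each with $\mu_y\le\delta$. So for $t\ge1$,

$$0\le\mu^t-I_t\le\sum_{i=2}^t2^{i-2}\delta\mu^{t-1}\le\delta(2\lambda)^{t-1}.$$

It follows that $|\mathbb E[\Sigma]-e^{-\mu}|\le\delta e^{2\lambda}$.

*Conclusion.* Combining these estimates,

$$\big|\mathbb P[M\le\kappa/\lambda]-e^{-\lambda}\big|\le2\delta e^{2\lambda}+(2\lambda+\tfrac12)\delta\le3\delta e^{2\lambda}.$$

We may assume $\delta<1$. For $\lambda\le\lambda_0=\frac13\log(1/\delta)$, the last expression is at most $3\delta^{1/3}$. For $\lambda>\lambda_0$, monotonicity and the bound at $\lambda_0$ place both $\mathbb P[M\le\kappa/\lambda]$ and $e^{-\lambda}$ in $[0,4\delta^{1/3}]$. $\square$

### A.3 Proof of Theorem 3.2: Comparing mean-field with point masses

For a product distribution $q$ on $\{0,1\}^j$, let $y^*$ be a mode and put $\alpha_i=q(y_i\ne y_i^*)\le\frac12$. An *edge in direction $i$* is a pair of points that differ only in coordinate $i$.

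**Lemma A.4.** *Let $D\subseteq\{1,\dots,j\}$. If $G\subseteq\{0,1\}^j$ contains no edge in any direction $i\in D$, then*

$$q(G^c)\ge\frac12\Big(1-\prod_{i\in D}(1-2\alpha_i)\Big).$$

*Proof.* We prove $2q(G)-1\le\prod_{i\in D}(1-2\alpha_i)$ by induction on $|D|$. The empty case is trivial. Take $i\in D$. The sections $G_0$ and $G_1$ of $G$, at $y_i=y_i^*$ and $y_i\ne y_i^*$ respectively, are disjoint. With $q'$ the law of the other coordinates,

$$q(G)=(1-\alpha_i)q'(G_0)+\alpha_iq'(G_1)\le(1-2\alpha_i)q'(G_0)+\alpha_i .$$

Thus $2q(G)-1\le(1-2\alpha_i)(2q'(G_0)-1)$. Apply the induction hypothesis to $G_0$. $\square$

Below, $q_B$ denotes $q$ conditioned on $B$.

**Lemma A.5.** *Suppose that $Y_j\le K$, that $q(B)>0$, and that $\Phi_j(q_B)\le K\delta$.*

*(a) If $q(B)\ge1/3$, then $\Phi_j(q)\le2K\delta^{1/3}$. Here $q$ need not be a product.*

*(b) If $q$ is a product and $B^c$ contains no edge, then $\Phi_j(q)\le M+2K\delta^{1/3}$.*

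*Proof.* For any set $A$ with $a=q(A)\in(0,1)$, the chain rule for entropy gives

$$\Phi_j(q)=\Big(\frac{\Phi_j(q_A)}a\Big)^a\Big(\frac{\Phi_j(q_{A^c})}{1-a}\Big)^{1-a}.\tag{11}$$

(a) The case $q(B)=1$ is immediate. Otherwise take $A=B$ in (11). By (7), $\Phi_j(q_{B^c})\le K$. Since $a^{-a}(1-a)^{-(1-a)}\le2$, we get $\Phi_j(q)\le2K\delta^a\le2K\delta^{1/3}$.

(b) We have $\prod_i(1-2\alpha_i)\le q(y^*)$, so Lemma A.4 gives $q(B)\ge(1-q(y^*))/2$. If $y^*\in B$, then also $q(B)\ge q(y^*)$. Hence $q(B)\ge1/3$ and (a) applies.

If $y^*\notin B$, let $q'$ be $q$ conditioned on $y\ne y^*$. Then $q'(B)\ge1/2$ and $q'_B=q_B$, so (a) applies to $q'$. Equation (11) with $A=\{y^*\}$ and the weighted AM–GM inequality give

$$\Phi_j(q)\le v_j(y^*)+\Phi_j(q')\le M+2K\delta^{1/3}.\qquad\square$$

**Lemma A.6.** *Under the hypotheses of Theorem 3.2, for every $K\ge1$,*

$$\mathbb P\big[L>M+2K\delta^{1/3}\big]\le2/K+(m+201)\delta .$$

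*Proof.* Put $j_0=m+200$ and $B_j=\{y\in\{0,1\}^j:u_y\notin\mathcal U\}$. Call direction $i$ *short* if the $u$-part of $c_i$ has weight at most $2m/5$. Two elements of $\mathcal U$ differ in at most $2m/5$ places, so $B_j^c$ contains edges only in short directions.

Consider the following four events.

- **(E1)** $Y\le K$. By Lemma A.1, this fails with probability at most $1/K$.
- **(E2)** $\sum_{y\in B_j}v_j(y)\le K\delta$ for all $j$. The function $W\mathbf 1\{u\notin\mathcal U\}$ has mean $\pi(\mathcal U^c)\le\delta$. By Lemma A.1, this event fails with probability at most $1/K$.
- **(E3)** For every $j\ge1$, fewer than $j/j_0$ of the first $j$ directions are short. Directions are short independently, with a common probability at most $\delta$. Averages of i.i.d. variables form a reverse martingale, so by Doob's inequality this fails with probability at most $j_0\delta$.
- **(E4)** For every $j>j_0$, the set $G_j=\{y\in\{0,1\}^j:W(\zeta_y)>2^{2j/3}\}$ contains no edge. By Markov's inequality and pairwise independence, this fails with probability at most
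$$\sum_{j>j_0}j2^{j-1}2^{-4j/3}\le2^{-m/12}\sum_{j>200}j2^{-j/4}\le\delta .$$

Assume that all four hold. Fix $j$ and a product distribution $q$, and put $\sigma=\sum_i\alpha_i$. We show that $\Phi_j(q)\le M+2K\delta^{1/3}$.

If $\sigma=0$, then $q$ is a point mass and there is nothing to prove. Let $\sigma>0$. By Lemma A.4, the complement of any set without edges then has positive $q$-probability. By (7) and (E2), $\Phi_j(q_{B_j})\le K\delta$ whenever $q(B_j)>0$.

*Case 1: $j\le j_0$.* By (E3), none of the first $j$ directions is short. So $B_j^c$ contains no edge, and Lemma A.5(b) applies.

*Case 2: $j>j_0$ and $\sigma\ge j/100$.* By (E3), the short directions contribute at most $j/400$ to $\sigma$. The others contribute at least $3j/400>1$. Lemma A.4 gives $q(B_j)\ge(1-e^{-2})/2>1/3$, and Lemma A.5(a) applies.

*Case 3: $j>j_0$ and $\sigma<j/100$.* Take $B=G_j^c$. By (E4) and Lemma A.4,

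$$q(B)\ge\frac{1-e^{-2\sigma}}2\ge\frac\sigma{1+2\sigma}.$$

The mean Hamming distance to $y^*$ under $q_B$ is therefore at most $\sigma/q(B)\le1+2\sigma\le j/40$. By subadditivity and concavity of entropy, $q_B$ has at most $jH_2(1/40)<j/4$ bits of entropy, where $H_2$ is the binary entropy function. Since $v_j\le2^{-j/3}$ on $B$,

$$\Phi_j(q_B)\le2^{-j/3+j/4}\le2^{-m/12}\le K\delta .$$

Lemma A.5(b) applies. $\square$

### A.4 Proof of Theorem 3.2: Distribution, expectation and median

**Distribution.** Put $\rho=\delta^{1/6}=e^{-m/300}$. Let $F(a)=e^{-\kappa/a}$ for $a>0$, and $F(a)=0$ otherwise. The derivative of $F$ is at most $4e^{-2}/\kappa<1$. Combining $L\ge M$, Lemma A.3, and Lemma A.6 with $K=1/\rho$ gives

$$\sup_a|\mathbb P[L\le a]-F(a)|\le4\rho^2+4\rho+(m+201)\rho^6 .$$

If $\rho\ge1/6$, then (4) is trivial. Otherwise $4\rho^2\le\rho$ and $m>537$, so $(m+201)\rho^5=(m+201)e^{-m/60}\le1$. The right side is then at most $6\rho$. Substituting $a=\kappa e^t$ proves (4).

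**Expectation.** Let $X$ have distribution function $F$. Then $\log(X/\kappa)$ is a standard Gumbel variable, so $\mathbb E[\log X]=\beta$.

By (3), $\mathbb P[\log L>t]\le e^{-t}$ and $\mathbb P[\log L\le\log\kappa-t]\le e^{-t}$. In particular, $\log L$ is integrable. The same two inequalities hold for $X$ by inspection. Integrate the difference between the distribution functions of $\log L$ and $\log X$. Use (4) on the interval $[\log\kappa-m/300,\ m/300]$ and the tail bounds outside it. This gives

$$|\mathbb E[\log L]-\beta|\le6\rho\Big(\frac m{150}+\log\frac1\kappa\Big)+2\rho\le\varepsilon_m ,$$

because $\log(1/\kappa)<1/3$. This proves (5).

**Median.** The function $t\mapsto F(e^t\kappa/\log2)=2^{-e^{-t}}$ equals $1/2$ at $t=0$ and has derivative at least $1/6$ on $[-1,1]$. The choice of $m$ gives $6\rho\le\varepsilon/12$. So a single copy of $L$ violates a given side of (6) with probability at most $1/2-\varepsilon/12$. By Hoeffding's inequality, the median does so with probability at most $e^{-T\varepsilon^2/72}\le\Delta$. $\square$

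**Families beyond mean-field.** With entropy weight $\tau$, the objective becomes $(1-\tau)\mathbb E_q[\log v_j]+\tau\log\Phi_j(q)$. Its supremum lies between $\log M$ and $\log M+\tau(\log Y-\log M)$. The tail bounds of Appendix A.1 give $\mathbb E[\log Y]\le1$ and $\mathbb E[\log M]\ge\log\kappa-1$. The expected supremum is thus within $3\tau$ of $\mathbb E[\log M]$. By Theorem 3.2 for point masses, $\mathbb E[\log M]$ is within $\varepsilon_m$ of $\beta$.

### A.5 Proof of Theorem 3.3: Bounds for the posterior

We may assume that $\mathbb E[\log\Phi_{\hat\jmath}(\hat q)]>-\infty$. Let $\varphi$ be a bounded measurable function of $\mathbf z$. Let $L^\varphi$ be the mean-field estimator for the weight $w(\omega)e^{\varphi(f(\omega))}$, computed on the same projection. The solver's output is feasible for this problem, so

$$\log L^\varphi\ge\log\Phi_{\hat\jmath}(\hat q)+\mathbb E_{y\sim\hat q}[\varphi(f(\omega_y))].$$

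The tilted weight has mean $p_\theta(\mathbf x)\,\mathbb E_{p_\theta(\cdot|\mathbf x)}[e^\varphi]$. Taking expectations and applying (5) to this weight gives

$$\mathbb E[\log\Phi_{\hat\jmath}(\hat q)]-\beta-\varepsilon_m\le\log p_\theta(\mathbf x)-\Big(\mathbb E_{\bar q}[\varphi]-\log\mathbb E_{p_\theta(\cdot|\mathbf x)}[e^\varphi]\Big).$$

By the Donsker–Varadhan formula, the supremum of the bracket over bounded $\varphi$ is $D_{KL}(\bar q\,\|\,p_\theta(\cdot|\mathbf x))$. This proves the first claim. The second follows from it and the lower bound in (5). $\square$

### A.6 Proof of Theorem 3.4: Lower bound on the bias

Take a uniform prior and the likelihood $p_\theta(\mathbf x|\mathbf z)=e^{\theta z_1}/2$, for $\theta\in[0,\log2]$. Then $\log p_\theta(\mathbf x)=\log((1+e^\theta)/4)$ has second derivative at least $2/9$. The variable $\log L$ is bounded above. We may assume that its mean is finite for every $\theta$, since otherwise the claim is immediate.

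For each projection, $\log L=\max(A_0,A_1+\theta)$, where $A_i$ is the optimum at $\theta=0$ over the points with $z_1=i$. Each $A_i$ is either $-\infty$ or congruent to some $\log g(u)$ modulo $\log2$. The possible kinks $A_0-A_1$ therefore occupy at most $4^h$ fixed residues modulo $\log2$, a count that includes the residue $0$. Some fixed subinterval of $[0,\log2]$, of length $l\ge4^{-h}\log2$, has no kink in its interior. On this interval, $\mathbb E[\log L]$ is affine in $\theta$.

Let $e(\theta)=\log p_\theta(\mathbf x)+\beta'-\mathbb E[\log L]$. At the endpoints $\theta_\pm$ and the midpoint $\theta_0$ of the interval,

$$e(\theta_-)+e(\theta_+)-2e(\theta_0)\ge\tfrac29(l/2)^2 .$$

One of these three points therefore has $|e|\ge l^2/72\ge16^{-h}/150$. $\square$

### A.7 Proof of Proposition 4.1: Finitely many levels

(a) Summing the waiting times for the rank to increase gives

$$\mathbb E[J]=\sum_{i=1}^{n+m}(1-2^{-i})^{-1}<n+m+2 .$$

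If $\ell(y)>J$, then some $y'\in\{0,1\}^J$ has the same $(\mathbf z,u)$-part, and $t_{y'}\le2^J\le t_y$. So $M$ is attained at a level at most $J$, and $M\le\max_{j\le J}\gamma_j\le L$. The proofs above bound $L$ from below only through $M$, so they apply unchanged.

(b) At each level, Gaussian elimination makes an invertible affine change of the variables $y$. This change depends only on the $\mathbf z$- and $s$-parts of the projection. Flipping a new variable changes $u$ by the XOR of a nonempty set of $u$-parts of the $c_i$. Given the other parts, this XOR is uniform, so the new direction is short with probability at most $\delta$.

Put $N=n+2m$. A union bound over nonzero linear functionals gives $\mathbb P[J>N]\le2^{-m}\le\delta$. We may assume $m\ge1$. Outside an event of probability at most $(N(N+1)/2+1)\delta\le N^2\delta$, no direction at any level $j\le J$ is short. On (E1) and (E2), which do not depend on the parametrization, the argument of Case 1 in Lemma A.6 then applies at all these levels. The first step of Appendix A.4 gives the claim. $\square$

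**General latent spaces.** Normalize $\mathbb E[w]=1$, and fix a level $N\ge0$ and $\lambda>0$. The expected number of hits with $\ell(y)>N$ is $\mathbb E[(\lambda wg-2^N)_+]$. If there is a hit and none lies above level $N$, then $M$ is attained at a level at most $N$. Since $g\le2^m$, the inequalities $M\le\max_{j\le N}\gamma_j\le L$ fail with probability at most

$$\frac1\lambda+\lambda\,\mathbb P_{\mathbf z\sim p_\theta(\cdot|\mathbf x)}\Big[\frac{p_\theta(\mathbf z|\mathbf x)}{r(\mathbf z)}>\frac{2^{N-m}}\lambda\Big].$$

Truncation at level $N$ therefore adds at most this amount to the error in (4).
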